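# Exact Reznick and Putinar's Representations as Straight-Line Programs of Singly Exponential Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of exact rational certificates of positivity when their sums of squares (SOS) are left unexpanded, and are encoded by straight-line programs that build them from squares by additions and multiplications. Consider a positive definite form of degree $d$ in $n$ variables, with integer coefficients of bit size $\tau$. We compute a Reznick's representation of it, in this encoding, in boolean time $\tau^{O(1)}d^{O(n)}$. For a polynomial strictly positive on a set defined by $m$ inequalities, one of which defines a ball, we compute a Putinar's representation in boolean time $\tau^{O(1)}d^{O(n+m)}$. No genericity assumption is needed, and the output can be checked in randomized time polynomial in its size. We also prove that, in the worst case, both representations have doubly exponential degree and need programs of size $\tau d^{\Omega(n)}$.

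## 1. Introduction

Let $X=(X_1,\dots,X_n)$ and $G_n=X_1^2+\dots+X_n^2$. Throughout, $f,g_1,\dots,g_m\in\mathbb Z[X]$ have degree at most $d\ge2$ and coefficients of bit size at most $\tau$. We put $S=\{x\in\mathbb R^n: g_1(x)\ge0,\dots,g_m(x)\ge0\}$. We ask what it costs to prove that $f$ is positive by a single polynomial identity with rational coefficients.

Positivity on $S$ can be *decided* in time $\tau^{O(1)}((m+1)d)^{O(n)}$ by the critical point method (Grigoriev and Vorobjov, 1988; Basu et al., 2006), but this method produces no identity. Two classical theorems do.

- If $f$ is a positive definite form, then $fG_n^D$ is an SOS for some $D$ (Reznick, 1995).
- If $f>0$ on $S$ and $g_1=R-G_n$, then $f=\sigma_0+\sum_j\sigma_jg_j$ for some SOS $\sigma_j$ (Putinar, 1993). The $\sigma_j$ can be taken rational (Powers, 2011).

The known costs of computing these identities are far above the cost of the decision. Magron and Safey El Din (2018) obtain them by semidefinite programming and an exact compensation step. In the corrected version of their work, the bound for Reznick's representation is $2^{2^{\tau^{O(1)}d^{O(n)}}}$. For Putinar's representation it is $((m+1)D^n)^{O(D^n)}$, where $\log_2D\le 2^{\tau d^{C_Sn}}$ and $C_S$ depends on $S$.

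Later bounds depend on a margin. Davis and Papp (2023) bound bit sizes in terms of the distance to the boundary of the cone. Baldi and Mourrain (2023), Taveira Blomenhofer et al. (2026) and Zhao and Gan (2026) bound degrees in terms of the minimum of $f$. That minimum can be doubly exponentially small.

Other exact certificates apply to finite sets (Baldi et al., 2024) or work modulo gradient ideals (Magron et al., 2021; Bender et al., 2025). The latter have singly exponential size. Their identities show positivity at critical points, and the passage from critical points to all points remains outside the identity. Lombardi et al. (2020) do translate a whole decision procedure into identities, with denominators and with degrees bounded by a tower of five exponentials.

*Main contributions.* We close this gap for strictly positive polynomials by changing the encoding. An *SOS program* is a straight-line program whose output is built from squares and non-negative rationals by sums and products. We prove the following.

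1. For a positive definite form $f$, an integer $D$ and an SOS program for $fG_n^D$ can be computed in time $\tau^{O(1)}d^{O(n)}$ (Theorem 14).
2. If $g_1=R-G_n$ and $f>0$ on $S$, SOS programs for the multipliers of a Putinar's representation can be computed in time $\tau^{O(1)}d^{O(n+m)}$ (Theorem 15). The constants are absolute, and no constraint is added.
3. In both cases, degree $2^{\tau d^{\Omega(n)}}$ and program size $\tau d^{\Omega(n)}$ can be necessary (Theorem 16).

Hence dense encodings cannot have singly exponential size. Our bounds are optimal up to a polynomial for Reznick's representations, and for Putinar's when $m=O(n)$.

The proof turns a correctness proof of the critical point method into an identity. Section 3 shows how to do this for any argument that only mentions computed numbers. Section 4 gives such an argument, of size $\tau^{O(1)}d^{O(n)}$. It rests on three points.

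- Global minimization on slices, combined with a bisection in the last variable, leads from any point to an almost critical point that is essentially no higher.
- A deterministic perturbation makes all critical points well conditioned. The number of digits needed then grows by a factor $O(d)$ per variable, instead of $d^{O(n)}$.
- The induction hypothesis needs to be used only once per variable.

Sections 5 and 6 derive the representations and the lower bounds.

The programs we use are the conic circuits of Alekseev et al. (2020), who also simulate binary arithmetic in algebraic proofs. Translating feasible arguments into short proofs goes back to Cook (1975). Proposition 5 adapts these ideas to inexact bits.

## 2. Preliminaries

A *straight-line program* is a sequence of nodes. Each node is a variable, a rational constant, or the sum, difference or product of two earlier nodes. Its *size* is the number of nodes plus the total bit size of the constants.

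Let $H$ be a list of polynomials. A *conic program over $H$* is a straight-line program in which some nodes are marked *positive*. A positive node must be one of the following:

- a non-negative constant or a member of $H$;
- the square of any node;
- the sum or product of two positive nodes.

An *SOS program* is a conic program over the empty list. Its positive nodes compute weighted rational SOS. To check a certificate, one inspects the marking and tests one polynomial identity, which takes randomized polynomial time (Ibarra and Moran, 1983).

**Example 1.** In $1-X^{2^{\nu+1}}=(1-X^2)\prod_{i=1}^\nu(1+X^{2^i})$, the multiplier has exponential degree and an SOS program of size $O(\nu)$.

We write $p\preceq q$ when the polynomial $q-p$ is computed by a positive node of the program under construction. Nodes are shared, so an inequality can be reused at constant cost. We often use

$$\pm p\preceq a,\ \pm q\preceq b\ \Longrightarrow\ \pm pq\preceq ab,\qquad\qquad p^2\preceq1\ \Longrightarrow\ \pm p\preceq 1.\tag{1}$$

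These follow from $2(ab\pm pq)=(a+p)(b\pm q)+(a-p)(b\mp q)$ and $2(1\pm p)=(1\pm p)^2+1-p^2$.

**Lemma 2.** *A positive node of a conic program over $\{g\}$ can be written $\sigma_0+\sigma_1g$. Over $\{g,1-g\}$, it can be written $\sigma_0+\sigma_1g+\sigma_2(1-g)$. In both cases the $\sigma_i$ have SOS programs, and the size grows by a constant factor.*

*Proof.* Use induction on the nodes and $g(1-g)=(1-g)^2g+g^2(1-g)$. ∎

**Lemma 3.** *Let $N=2^\nu$. There are $\Gamma,\psi\in\mathbb Q[t]$ such that the following hold over $\{t,1-t\}$, with size $\nu^{O(1)}$:*

*(i) $1-(1-t)^N=t\Gamma$, $\ 0\preceq\Gamma\preceq N$, and $t(1-t)^N\preceq1/N$;*

*(ii) $1\preceq\psi$ and $0\preceq1-t\psi^2\preceq(1-t)^N$.*

*Proof.* Put $u=1-t$ and $\Gamma=\prod_{i<\nu}(1+u^{2^i})$. From $2u^{2^i}\preceq1+u^{2^i}\preceq2$ we get $Nu^N\preceq\Gamma\preceq N$, which gives (i).

For (ii), use the Newton–Schulz iteration $\psi_0=1$, $\psi_{i+1}=\psi_i(1+\theta_i/2)$, where $\theta_i=1-t\psi_i^2$. Then $\theta_{i+1}=\theta_i^2(3+\theta_i)/4$, so $0\preceq\theta_i\preceq u^{2^i}$ by induction. Take $\psi=\psi_\nu$. ∎

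The polynomial $\operatorname{sg}(a)=a\psi(a^2)$ approximates the sign of $a$. Over $\{1\pm a\}$, Lemma 3 gives

$$\operatorname{sg}(a)^2\preceq1,\qquad a^2\preceq a\operatorname{sg}(a),\qquad a^2\bigl(1-\operatorname{sg}(a)^2\bigr)\preceq1/N.\tag{2}$$

We also rely on two published results.

**Theorem 4.** *(i) (Stengle, 1974.) Suppose that a finite system $P_i\ge0$, $Q_j=0$ over $\mathbb Q$ has no real solution. Then $-1=\sum_I\sigma_I\prod_{i\in I}P_i+\sum_jh_jQ_j$ for some rational SOS $\sigma_I$ and rational polynomials $h_j$.*

*(ii) (Jeronimo et al., 2013.) Let $T\subset\mathbb R^n$ be a compact set defined by $g=0$ or by $g\ge0$, and let $f>0$ on $T$. If $f,g\in\mathbb Z[X]$ have degree at most $d$ and bit size at most $\tau$, then $f\ge2^{-\tau d^{O(n)}}$ on $T$.*

## 3. From derivations to conic programs

### 3.1. Derivations

An *integer program* is a sequence of *registers*. Each register is an input, an integer constant, the sum, difference or product of two earlier registers, or a *test* $[r\ge0]\in\{0,1\}$ of an earlier register $r$. An input is either a bit or an integer of prescribed length.

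Lengths are assigned syntactically. Bits and tests have length $1$, and a constant has its bit size. For the other registers, $\ell(r\pm r')=\max(\ell(r),\ell(r'))+1$ and $\ell(rr')=\ell(r)+\ell(r')+1$.

Fix a large absolute constant $c_0$. An *assertion* is a Boolean combination of polynomial equations and inequalities in the registers, written with at most $c_0$ symbols. A register counts as one symbol. The following assertions are *basic*:

- an equation that holds identically when the registers are viewed as polynomials in the inputs and tests;
- $r\ge0$, when $r$ is identically a non-negative constant;
- $b=0\vee b=1$, for an input bit $b$;
- $(t=1\wedge r\ge0)\vee(t=0\wedge r\le-1)$, for a test $t=[r\ge0]$.

A *derivation* is an integer program together with a list of assertions. Each assertion must follow, for all real values of the registers, from at most $c_0$ basic or earlier assertions. The *size* is the number of registers and assertions plus the largest length.

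A derivation may thus use any polynomial identity without proof. It cannot refer to an exact root or to a true minimizer, since these are not registers. The following operations have polynomial cost and are used freely.

**(D1) Logic.** A long conjunction or disjunction is accumulated, term by term, in a register with value $0$ or $1$. We can therefore argue under hypotheses, by cases, and by induction along a list. We can *select* the first or the best member of a list, as a sum of members times indicators. Two runs of a program on equal inputs are proved equal register by register. Loops are unrolled to a fixed number of rounds, and stay idle after their stopping test succeeds.

**(D2) Numbers.** A rational is a numerator with a positive denominator, and a complex number is a pair of rationals. A zero divisor is replaced by $1$. Moduli are compared through their squares, or replaced by $|\mathrm{Re}|+|\mathrm{Im}|$ when constants do not matter. A binary search *rounds* a number of modulus at most $2^L$ to precision $2^{-L}$. The result has length $O(L)$, whatever the length of the argument.

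**(D3) Polynomials.** Consider a straight-line program whose size and formal degree are at most $L$, with constants counted as having degree one. It is evaluated on rationals over a common denominator. On arguments of modulus at most $2^L$, induction on the nodes derives a bound $2^{L^{O(1)}}$ for its value and for its Lipschitz constant. For a polynomial given by its monomials, the usual Taylor estimates are derived monomial by monomial.

### 3.2. Translation

**Proposition 5.** *Consider a derivation of size $s$ whose inputs are bits $b_1,\dots,b_p$. Suppose it ends with $r\ge0$, where $r\in\mathbb Z[b]$ is computed without tests. In time $s^{O(1)}$ one can construct a constant $\Lambda\le2^{s^{O(1)}}$ and a conic program over $\{b_j,1-b_j\}_j$ for*
$$r+\Lambda\sum_jb_j(1-b_j).$$

*Proof.* Write $p\lesssim q$ if $p\preceq q+\Lambda\sum_j b_j(1-b_j)$ for some constant $\Lambda$. Write $p\approx q$ if also $q\lesssim p$. By (1), a relation $p\approx0$ can be multiplied by any $q$ such that $\pm q$ is bounded by a constant. The construction has $s^{O(1)}$ steps, and each multiplies the largest $\Lambda$ by at most $2^{O(s)}$.

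*Bits.* Call $g$ a *soft bit* if $0\preceq g\preceq1$ and $g(1-g)\lesssim0$. The inputs are soft bits. If $g$ and $h$ are soft bits, so are $1-g$ and $gh$, because
$$gh(1-gh)=h\cdot g(1-g)+g^2\cdot h(1-h).$$
Hence Boolean circuits can be evaluated on soft bits.

Take boundedly many soft bits $g_i$. For a $0/1$ vector $\alpha$, let $\chi_\alpha$ be the product of the $g_i$ with $\alpha_i=1$ and the $1-g_i$ with $\alpha_i=0$. Any fixed polynomial $\phi$ is congruent to $\sum_\alpha\phi(\alpha)\chi_\alpha$ modulo the $g_i(1-g_i)$. Therefore

$$\phi\ge0\text{ at all }0/1\text{ points}\ \Longrightarrow\ 0\lesssim\phi(g).\tag{3}$$

*Registers.* We run the program on polynomials in $b$, replacing each test by a soft bit defined below. A register $r$ of length $\ell$ becomes a polynomial $\hat r$ with $\pm\hat r\preceq2^\ell$. We maintain $\hat r\approx r^+-r^-$, where $r^\pm$ are binary numbers made of $\ell$ soft bits. For sums and products we use the schoolbook circuits. The equation of each full adder holds up to $\approx$, by (3).

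For a test of $r$, we add $r^+$, the bitwise complement of $r^-$, and $1$. Let $t$ be the top bit of the result, and $u$ the number formed by its other $\ell$ bits. We take $t$ as the value of the test. Then

$$\hat r\approx u-2^\ell(1-t),\qquad -\hat r-1\approx(2^\ell-1-u)-2^\ell t,\qquad 0\preceq u\preceq2^\ell-1.\tag{4}$$

*Assertions.* Add registers and tests so that each assertion is a Boolean function of boundedly many tests. Its truth value is then a soft bit $\hat\phi$. We prove $1\lesssim\hat\phi$ by induction.

Consider one inference. Let $\alpha$ be an assignment, to the tests and input bits involved in it, that satisfies the non-basic premises and violates the conclusion. Form a system in the registers involved. It consists of:

- the identities and signs of constants used in the inference;
- the equations fixing those tests and bits to $\alpha$;
- for each of those tests $[r\ge0]$, the inequality $r\ge0$ or $-r-1\ge0$, according to $\alpha$.

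Since the inference is valid, this system has no real solution, and Theorem 4(i) applies. Up to renaming registers, only finitely many such systems exist, so their identities form a fixed table.

Substitute $\hat r$ for $r$ in the identity and multiply by $\chi_\alpha$. Each equation $Q_j$ satisfies $\chi_\alpha Q_j\approx0$. By (3) and (4), each inequality $P_i$ satisfies $\chi_\alpha P_i\approx\chi_\alpha u_i$ for some bounded $u_i\succeq0$. Hence $\chi_\alpha\lesssim0$. Summing over the non-basic premises $\phi_i$ and over these $\alpha$, we get from (3)
$$1-\hat\phi\lesssim\sum_i(1-\hat\phi_i)+\sum_\alpha\chi_\alpha\lesssim0.$$

For the last assertion this says $1\lesssim t$. Then (4) gives $0\lesssim\hat r=r$. ∎

### 3.3. Digits of a real variable

The digits of a real number do not depend continuously on it. We therefore use two approximate expansions and glue them by a partition of unity.

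**Lemma 6.** *Let $\beta\ge1$, and let $1/\eta$ be a power of two. There are univariate polynomials $b_{\sigma,j}$ and $w_\sigma$, for $\sigma\in\{0,1\}$ and $1\le j\le\beta$, with $w_0+w_1=1$ and the following property. Put*
$$x_\sigma=\sum_j2^{1-j}(2b_{\sigma,j}-1),\qquad A_\sigma=\frac4\beta\sum_jb_{\sigma,j}(1-b_{\sigma,j}).$$
*Then, over $\{1\pm X\}$,*
$$0\preceq b_{\sigma,j}\preceq1,\qquad\pm(X-x_\sigma)\preceq2^{2-\beta}+2\beta A_\sigma,\qquad0\preceq w_\sigma,\qquad w_\sigma A_\sigma\preceq\eta.$$
*The program is constructed in time $(\beta+\log\frac1\eta)^{O(1)}$.*

*Proof.* Let $y=X/2+\sigma2^{-\beta}$ and $v_0=0$. Define
$$a_j=\tfrac12(y-v_{j-1}),\quad s_j=\operatorname{sg}(a_j),\quad v_j=v_{j-1}+2^{-j}s_j,\quad \theta_j=1-s_j^2,$$
and $b_{\sigma,j}=(1+s_j)/2$. By induction, $\pm a_j\preceq1$ and $\pm s_j\preceq 1$. We have the identity
$$2^{-j}-(y-v_j)=\tfrac{1+s_j}2\bigl(2^{1-j}-(y-v_{j-1})\bigr)+a_js_j(1-s_j)-a_j\theta_j.$$
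With its mirror image, it gives $\pm(y-v_j)\preceq2^{-j}+\sum_{i\le j}\theta_i$. Since $x_\sigma=2v_\beta$, the bound on $X-x_\sigma$ follows.

From now on, unprimed letters refer to $\sigma=0$ and primed letters to $\sigma=1$. We have $2^{\beta+1}(a_j-a'_l)=2r+1$, where $r$ is an integer affine form in the $b_{0,i}$ with $i<j$ and the $b_{1,i}$ with $i<l$. One test derives $r(r+1)\ge0$. So Proposition 5 gives a constant $\Lambda\le2^{\beta^{O(1)}}$, independent of $N$, with
$$1\preceq4^{\beta+1}(a_j-a_l')^2+\Lambda\Bigl(\sum_{i<j}\theta_i+\sum_{i<l}\theta'_i\Bigr).$$
Multiply by $\theta_j\theta_l'$ and use (2):
$$\theta_j\theta'_l\preceq\frac{4^{\beta+2}}N+\Lambda\Bigl(\sum_{i<j}\theta_i\theta'_l+\sum_{i<l}\theta_j\theta'_i\Bigr).$$
Induction on $j+l$ yields $\theta_j\theta_l'\preceq4^{\beta+2}(2\beta\Lambda+1)^{j+l}/N$. Choose $N$ so that $A_0A_1\preceq\eta^2$, and put $w_0=(1-A_0)^{1/\eta}$. By Lemma 3(i), $w_0A_0\preceq\eta$ and $w_1A_1\preceq A_0A_1/\eta\preceq\eta$. ∎

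## 4. A critical point method with a short derivation

Fix an odd integer $e\ge3$. Let $\mathcal F_k$ be the affine space of polynomials
$$F=\frac{Z_1^{e+1}+\dots+Z_k^{e+1}}{e+1}+F^-,\qquad\deg F^-\le e.$$
We write $\|F\|$ for the largest modulus of a coefficient of $F^-$, and $|z|$ for the maximum norm of a vector. Put $E=e^k$, and let $B\ge e^{c_1k}$ be an integer. Here $c_1$ is a large absolute constant, so that each bound $B^{O(1)}$ below is at most $2^B$.

Three scales occur.

- The letter $C$ denotes explicit constants of the form $2^{O(eB)}$.
- The letter $\Lambda$ denotes explicit constants of the form $2^{B^{O(1)}}$.
- The working precision is $\eta=2^{-B^c}$. A number is *negligible* if its modulus is at most $\Lambda\eta$.

The constants $C$ and $\Lambda$ may change from line to line and never depend on $\eta$. We choose the absolute constant $c$ so that negligible numbers are much smaller than every $1/\Lambda$ that occurs.

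A program or derivation is *short* if its size is polynomial in $B$ and in the length of its inputs. All those below can be written down in polynomial time.

### 4.1. Preliminary results

We first collect some identities. They come from the standard univariate representation of a finite set (Rouillier, 1999; Basu et al., 2006). Identities are basic assertions, so the next proof need not be a derivation.

**Lemma 7.** *Let $v(Z)$ be the vector of the $E$ monomials $Z^\alpha$ with all $\alpha_i<e$. There are $E\times E$ matrices $M_i$, univariate polynomials $P,Q_1,\dots,Q_k$ with $P$ monic of degree $E$, and a scalar $\Delta$, all depending polynomially on $F\in\mathcal F_k$, such that:*

*(i) the entries of $Z_iv-M_iv$ are combinations of $\partial_1F,\dots,\partial_kF$;*

*(ii) $\Delta$ is a combination of $P$ and $P'$, and $P$ divides $P'^{\,e}\,\partial_iF(Q/P')$ for each $i$;*

*(iii) $\sum_ie^iQ_i=TP'-EP$;*

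*(iv) $\Delta$ has degree at most $E^2$, and vanishes if $F$ has a complex critical point with singular Hessian;*

*(v) $\Delta(F-s\sum_iZ_i)$ has degree $E(E-1)/e$ in $s$, and its leading coefficient is a non-zero integer independent of $F$.*

*These objects, and the cofactors in (i) and (ii), have programs of size and formal degree $e^{O(k)}$.*

*Proof.* The polynomials $\partial_iF=Z_i^e+(\text{terms of lower degree})$ form a Gröbner basis. Reduce the $e^{O(k)}$ monomials of degree at most $ke$ in order of increasing degree. This gives the multiplication matrices $M_i$ and (i).

Let $M=\sum_ie^iM_i$ and put
$$P=\det(T-M),\qquad Q_i=\operatorname{Tr}\bigl(M_i\operatorname{adj}(T-M)\bigr),\qquad\Delta=\operatorname{Res}(P,P').$$
Determinants are computed without division (Berkowitz, 1984). Identity (iii) is immediate.

The roots of $P$ are the values $\sum_ie^ia_i$ at the critical points $a$, counted with multiplicity. This gives the vanishing in (iv). If $\Delta\ne0$, then $Q/P'$ maps each root to its critical point, so the divisibility in (ii) holds. It extends to every $F$ by density, once (v) is known.

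Give weight $e+1-|\alpha|$ to the coefficient of $Z^\alpha$ in $F^-$. Rescaling $Z$ shows that $\Delta$ is homogeneous of weight $E(E-1)$. This gives the degree bounds. It also shows that the coefficient in (v) is the value of $\Delta$ for the system $Z_i^e=1$. Distinct $e$-th roots of unity are at distance at least $4/e$, and $4e^{i-1}>2\sum_{j<i}e^j$. So $\sum_i e^iZ_i$ separates the solutions of that system, and the value is non-zero. ∎

The next lemma is a quantitative form of the descent proof of the fundamental theorem of algebra, in the spirit of Kneser (1981).

**Lemma 8.** *Let $P$ be monic of degree at most $B$, with coefficients bounded by $\Lambda$. A short program returns $r_1,\dots,r_{\deg P}$, and a short derivation shows that $|r_j|\le\Lambda$ and that $P-\prod_j(T-r_j)$ has negligible coefficients.*

*Proof.* Take $4B+1$ rational points of the unit circle within $B^{-O(1)}$ of the $(4B+1)$-th roots of unity. Solving a linear system close to the Fourier system gives them positive rational weights. The resulting average $\mathbb E$ satisfies $\mathbb E1=1$ and $\mathbb E\,\omega^i=0$ for $0<|i|\le2B$. These points and weights are constants of the program.

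We first find one approximate root, starting from $x=0$. Suppose that $\eta<|P(x)|\le|P(0)|$, so that $|x|\le\Lambda$ by Cauchy's bound. Write $P(x+w)/P(x)=1+\sum_{i\ge1}c_iw^i$, and put $\gamma=1/(36B)$.

Scan the powers $\varrho$ of $1+1/B$ between $\eta/\Lambda$ and $\Lambda$. The condition $\max_i|c_i|\varrho^i\le\gamma$ holds at the first power. It fails at the last, because $P$ is monic. Select a $\varrho$ where it holds and such that it fails at the next power. The numbers $b_i=c_i\varrho^i$ then satisfy $|b_i|\le\gamma$, and $|b_j|\ge\gamma/3$ for some $j$.

The weight $W=1-\operatorname{Re}(b_j\omega^j)/\gamma$ lies in $[0,2]$ and has average $1$. Moreover,
$$\mathbb E\Bigl(W\,\Bigl|1+\sum_ib_i\omega^i\Bigr|^2\Bigr)\le1-\frac{|b_j|^2}\gamma+2B\gamma^2\le1-\frac\gamma{18}.$$
Select the best point $x+\varrho\omega$ and round it to precision $\eta^2$. This multiplies $|P|^2$ by at most $1-\gamma/36$. After $B^{O(1)}$ rounds, $|P(x)|\le\eta$.

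Now put $P_1=P$. Find $r_j$ with $|P_j(r_j)|\le\eta$, and let $P_{j+1}=(P_j-P_j(r_j))/(T-r_j)$. Exact division by $T-r$ multiplies the largest coefficient modulus by at most $B+1$. To see this, solve for the quotient from the top if $|r|\le1$, and from the bottom otherwise. Hence all $P_j$ and $r_j$ are bounded by $\Lambda$.

The $P_j$ have formal degree $B^{O(1)}$ in $P$ and the rounded numbers $r_i$, so lengths remain polynomial. Finally,
$$P-\prod_j(T-r_j)=\sum_jP_j(r_j)\prod_{i<j}(T-r_i).\qquad∎$$

**Lemma 9.** *Let $\|F\|\le2^{B+1}$ and $|\Delta(F)|\ge1/\Lambda$. A short program returns complex points $a_1,\dots,a_E$. A short derivation shows that $\nabla F(a_j)$ is negligible, that $|a_j|\le2^{2B}$, and that $|a_i-a_j|\ge1/\Lambda$ for $i\ne j$.*

*Proof.* Apply Lemma 8 to the polynomial $P$ of Lemma 7. Each $P(r_j)$ is negligible, so Lemma 7(ii) and (D3) give $|P'(r_j)|\ge1/\Lambda$. Since $P'(r_j)$ differs negligibly from $\prod_{i\ne j}(r_j-r_i)$, the $r_j$ are $1/\Lambda$ apart.

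Put $a_j=Q(r_j)/P'(r_j)$. By Lemma 7(ii) the gradients are negligible, and by Lemma 7(iii) the points are separated. Finally, looking at the largest coordinate of a point $a$ shows that

$$|\nabla F(a)|\le1\ \Longrightarrow\ |a|\le2^{2B}.\qquad∎\tag{5}$$

### 4.2. Algorithm `minimize`

Put $\rho=2^{-8eB}$ and $K=2^{8B}/\rho$. A minor of order $l$ of a matrix is *dominant* if it maximizes $K^l|\text{minor}|$ among all minors, including the empty minor $1$. A $k\times k$ matrix has at most $4^k\le B$ minors, so they can all be listed.

> **Algorithm `minimize`$_{k,B}$**
>
> **Require:** $F\in\mathcal F_k$ with rational coefficients and $\|F\|\le2^B$.
>
> **Ensure:** a point $w\in\mathbb Q^k$ (the empty point if $k=0$).
>
> 1. Round $F^-$ to precision $\rho$. Let $\tilde F$ maximize $|\Delta|$ among the $F-j\rho\sum_iZ_i$ with $0\le j\le E^2$.
> 2. Compute $a_1,\dots,a_E$ for $\tilde F$ by Lemma 9.
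> 3. If the determinant of each Hessian $\nabla^2\tilde F(a_j)$ is dominant, go to Step 6.
> 4. Take a point $a=a_j$ where this fails. Form $G$ by (6) below, and write $G-\tilde F=U+\mathrm iV$ with $U,V$ real.
> 5. Maximize $|\Delta|$ among the $\tilde F+2^B(sU+tV)$ with integers $0\le s,t\le E^2$. Round the maximizer to precision $\eta$, call it $\tilde F$, and go to Step 2.
> 6. Return the point $w$ among the $\operatorname{Re}a_j$ where $\tilde F$ is least.

The algorithm is not recursive. Only its correctness proof is.

### 4.3. Correctness and size of the derivation

**Proposition 10.** *Algorithm `minimize` is a short program. A short derivation shows that it reaches Step 6 with the following properties:*

- *the coefficients of $\tilde F-F$ are bounded by $2^B\rho$;*
- *each $\nabla^2\tilde F(a_j)$ has an inverse with entries bounded by $K$.*

*Proof.* By Lemma 7(v), the finite difference of order $E(E-1)/e$ of the values in Step 1 is a known non-zero constant. Hence $|\Delta(\tilde F)|\ge(\rho/2)^{E^2}$ after Step 1. The bound on the inverses follows from Step 3 and Cramer's rule.

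In Step 4, let $H=\nabla^2\tilde F(a)$. Take a dominant minor, with rows $I$ and columns $J$, and an index $i\notin J$. Define $u$ by $u_i=1$ and $u_J=-H_{IJ}^{-1}H_{Ii}$, with zeros elsewhere. Up to sign, the non-zero entries of $u$ and of $b=Hu$ are ratios of minors. Dominance gives $|u|\le1$ and $|b|\le1/K$. Put

$$G=\tilde F-\nabla\tilde F(a)\cdot Z-(Z_i-a_i)\,b\cdot(Z-a)+\tfrac12(b\cdot u)(Z_i-a_i)^2,\tag{6}$$

where $a_i$ denotes here the $i$-th coordinate of $a$. Then $\nabla G(a)=0$ and $\nabla^2G(a)u=0$. By Lemma 7(iv), $\Delta(G)=0$. For each $i$, this is a polynomial identity in $\tilde F$, $a$ and the other entries of $u$. The coefficients of $G-\tilde F$ are bounded by $2^{5B}/K$, so Step 5 changes those of $\tilde F$ by at most $\rho$.

The polynomial $p(s,t)=\Delta(\tilde F+2^B(sU+tV))$ has degree at most $E^2$ and vanishes at $(2^{-B},\mathrm i2^{-B})$. Lagrange interpolation gives constants $c_{st}$ such that
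$$p(0,0)-p(2^{-B},\mathrm i2^{-B})=\sum_{0\le s,t\le E^2}c_{st}\,p(s,t),\qquad\sum|c_{st}|\le2^{-B}(E^2+1)^{2E^2+2}\le\frac14.$$
So some $|p(s,t)|$ is at least $4|p(0,0)|$. After rounding, $|\Delta|$ has at least doubled.

Since $|\Delta|\le\Lambda$ as long as $\|\tilde F\|\le2^{B+1}$, there are $B^{O(1)}$ rounds. The total change of the coefficients is at most $B^{O(1)}\rho\le2^B\rho$. ∎

The next statement has a tolerance on the scale $C$. A tolerance on the scale $\Lambda$ would compound too quickly in the induction on $k$.

**Proposition 11.** *Let $\varepsilon=2^{-2c_2eB}$, where $c_2$ is any sufficiently large absolute constant. For $\tilde F$ and $a_j$ as in Step 6, and for a further input $z\in\mathbb Q^k$, there is a short derivation of*
$$|\nabla\tilde F(z)|\le\varepsilon\ \Longrightarrow\ |z-a_j|\le\sqrt\varepsilon\ \text{ for some }j.$$

*Proof.* Here the constants $C$ do not depend on $c_2$.

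*Separation.* Taylor's formula at $a_i$ and Proposition 10 give
$$|a_j-a_i|\le\Lambda\eta+C|a_j-a_i|^2.$$
For $i\ne j$ the left side is not negligible. Hence $|a_j-a_i|\ge1/C$.

*Continuation.* Let $F'=\tilde F-\nabla\tilde F(z)\cdot Z$. Then $z$ is an exact critical point of $F'$, and $|\nabla F'(a_j)|\le2\varepsilon$. Starting from $x_0=a_j$, iterate
$$x_{l+1}=x_l-\nabla^2\tilde F(a_j)^{-1}\nabla F'(x_l),$$
rounding to precision $\eta$. While the iterates stay within $C\varepsilon$ of $a_j$, Taylor's formula gives
$$|\nabla F'(x_{l+1})|\le C\varepsilon|\nabla F'(x_l)|+\Lambda\eta\le\tfrac12|\nabla F'(x_l)|+\Lambda\eta.$$
The steps therefore decrease geometrically, up to negligible terms, and the iterates do stay within $C\varepsilon$ of $a_j$. After $\log_2(1/\eta)$ rounds we reach a point $p_j$ with $|p_j-a_j|\le C\varepsilon$ and with $\nabla F'(p_j)$ negligible.

*Counting.* Suppose that the conclusion fails, and put $p_0=z$. The points $p_0,\dots,p_E$ are bounded by (5) and are pairwise $\varepsilon$ apart. For $i\ne j$, select a coordinate $l=l(i,j)$ in which $p_i$ and $p_j$ differ by at least $\varepsilon$. Put
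$$L_i(Z)=\prod_{j\ne i}\frac{Z_l-p_{j,l}}{p_{i,l}-p_{j,l}}.$$
Let $M_1,\dots,M_k$ be the matrices of Lemma 7 for $F'$. Let $\lambda_i$ be the row of $L_i(M_1,\dots,M_k)$ indexed by the monomial $1$.

By Lemma 7(i), $M_lv(p_j)-p_{j,l}v(p_j)$ is negligible. Applying the factors of $L_i$ one at a time shows that $\lambda_iv(p_j)-\delta_{ij}$ is negligible. By (D3), the determinant of $(\lambda_iv(p_j))_{0\le i,j\le E}$ is close to $1$. But this matrix is the product of an $(E+1)\times E$ matrix and an $E\times(E+1)$ matrix, so its determinant is identically zero. This is a contradiction. ∎

**Theorem 12.** *Let $F\in\mathcal F_k$ and $x\in\mathbb Q^k$ be inputs of length at most $L$, and let $w=\texttt{minimize}_{k,B}(F)$. In time $(L+Be^k)^{O(1)}$ one can construct a derivation of*

$$\|F\|\le2^B\ \wedge\ |x|\le2^{3B}\ \Longrightarrow\ F(w)\le F(x)+2^{-B}.\tag{7}$$

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Put $B'=2c_3eB$ and $h=2^{-B'/2}$. The absolute constant $c_3$ is chosen after $c_2$, and the constants $C$ depend on neither. Round $x$ to precision $2^{-B'}$, which changes $F(x)$ by at most $C2^{-B'}$.

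If $|z|\ge2^{2B}$, comparison with the leading terms gives $\tilde F(z)\ge|z|^{e+1}/(2e+2)$. Hence

$$|z|\ge2^{4B}\ \Longrightarrow\ \tilde F(z)>\tilde F(x)+1.\tag{8}$$

For $|t|\le2^{4B+2}$, the slice $\tilde F(\cdot,t)$ lies in $\mathcal F_{k-1}$ and has norm at most $2^{B'}$. Define
$$y(t)=\texttt{minimize}_{k-1,B'}\bigl(\tilde F(\cdot,t)\bigr),\qquad\varphi(t)=\tilde F(y(t),t).$$
An instance of the induction hypothesis reads

$$|y|\le2^{3B'}\ \Longrightarrow\ \varphi(t)\le\tilde F(y,t)+2^{-B'}.\tag{9}$$

We first derive (7) from $2k+1$ such instances.

*Bisection.* Start with $t=x_k$ and $s=2^{4B+1}$. Using (9) at $x$ and then (8), we get
$$\varphi(t)\le\tilde F(x)+2^{-B'},\qquad\varphi(t)\le\varphi(t\pm s).$$
Replace $t$ by the point among $t$ and $t\pm s/2$ where $\varphi$ is least, and halve $s$. Both inequalities are preserved. Stop when $s=h$, and put $z=(y(t),t)$. By (8), $|z|<2^{4B}$.

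*An almost critical point.* Let $z'$ be one of the $2k$ points obtained by changing one coordinate of $z$ by $\pm h$. Apply (9) at $z'$, together with $\varphi(t)\le\varphi(t\pm h)$ for the last coordinate. This gives $\tilde F(z)\le\tilde F(z')+2^{-B'}$. By Taylor's formula,
$$|\nabla\tilde F(z)|\le2^{-B'}/h+Ch\le\varepsilon.$$
By Proposition 11, some $\operatorname{Re}a_j$ lies within $\sqrt\varepsilon$ of $z$. Therefore
$$\tilde F(w)\le\tilde F(x)+2^{-B'}+C\sqrt\varepsilon.$$
By Proposition 10, $|F-\tilde F|\le2^{-2B}$ at $w$ and at $x$. This proves (7).

*One use of the induction hypothesis.* The $2k+1$ instances of (9), and their truth values, are computed by a program of size $(B'+L)^{O(1)}$. Select the first false instance, or the first instance if all are true. Attach one copy of the derivation for $(k-1,B')$ to the selected slice and point.

If instance $j$ is the selected one, the two runs of `minimize` have equal inputs. By (D1) they have equal outputs, so instance $j$ is true. Thus the selected instance is true, and hence all of them are.

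*Size.* The inputs of the attached copy are computed from rounded numbers. Their length is $B'^{O(1)}$, with an absolute exponent and independently of $L$. So the sizes satisfy
$$T_k(B,L)\le(B'+L)^{O(1)}+T_{k-1}\bigl(B',B'^{O(1)}\bigr).$$
Along the recursion, the parameter $B$ never exceeds $(2c_3e)^kB$. The bound follows. ∎

## 5. Exact representations

### 5.1. Representations on the cube

**Theorem 13.** *Let $h\in\mathbb Z[X]$ have degree at most $d$ and bit size at most $\tau$, and suppose $h\ge1$ on $\mathbb R^n$. A conic program for $h$ over $\{1\pm X_i\}_i$ can be computed in time $\tau^{O(1)}d^{O(n)}$.*

*Proof.* Let $e$ be the least odd integer with $e\ge\max(d,3)$. Put $\lambda=2(n2^{e+1}+1)$ and $B=\tau+e^{c_1n}$. Let $F\in\mathcal F_n$ be given by $F^-=\lambda h$. Write $x_i=\sum_{j\le\beta}2^{1-j}(2b_{ij}-1)$, with input bits $b_{ij}$, and apply Theorem 12.

Since $F$ is fixed, we can run `minimize` on it and derive the value of each register in turn. In particular we derive the true numerical inequality $F(w)\ge\lambda$. With (7) and $|x|\le2$, this gives a derivation of $h(x)\ge1/2$. After clearing denominators, Proposition 5 yields
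$$\tfrac12\preceq h(x)+\Lambda\sum_{i,j}b_{ij}(1-b_{ij}).$$

For each $\sigma\in\{0,1\}^n$, substitute for $b_{ij}$ the polynomial $b_{\sigma_i,j}(X_i)$ of Lemma 6. Write $h(X)-h(x)=\sum_i(X_i-x_i)h_i(X,x)$, and bound the $h_i$ monomial by monomial with (1). For a suitable $\beta=\tau+O(nd)$, we obtain
$$\tfrac14\preceq h(X)+\Lambda'\sum_iA_{\sigma_i}(X_i).$$
Here $\log\Lambda'\le\tau^{O(1)}d^{O(n)}$, and $\Lambda'$ does not depend on the parameter $\eta$ of Lemma 6.

Multiply by $\prod_iw_{\sigma_i}(X_i)$ and sum over the $2^n$ values of $\sigma$. This gives $\frac14\preceq h+2n\Lambda'\eta$. It remains to take $\eta\le1/(8n\Lambda')$. ∎

### 5.2. Exact Reznick's representations

**Theorem 14.** *Let $f\in\mathbb Z[X]$ be a positive definite form of degree $d$ and bit size at most $\tau$. In boolean time $\tau^{O(1)}d^{O(n)}$ one can compute an integer $D$, written in binary, and an SOS program for $fG_n^D$.*

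*Proof.* Theorem 4(ii) gives a power of two $\varepsilon\le 1$ with $f\ge\varepsilon G_n^{d/2}$ and $\log(1/\varepsilon)\le\tau d^{O(n)}$. For a power of two $\eta\le\varepsilon$, apply Theorem 13 to $(f-\varepsilon G_n^{d/2})/\eta+1$.

We now compute modulo $G_n-1$. We use conic programs whose variables are the products $X_iX_j$, over the list of all $X_i^2$ and $(X_i\pm X_j)^2$. In this setting $\pm X_iX_j\preceq1$. For each $i$, substitute $(X_iX_1,\dots,X_iX_n)$ in the program just obtained. This gives
$$0\preceq X_i^d(f-\varepsilon)+\eta.$$

Let $d'$ be the power of two in $[d,2d)$, and let $t=\sum_iX_i^{d'}$. Multiplying by $X_i^{d'-d}$ and summing gives $0\preceq t(f-\varepsilon)+n\eta$. We have $t\preceq1$. Repeated use of $n\sum u_i^2-(\sum u_i)^2=\sum_{i<j}(u_i-u_j)^2$ gives $n^{-d'}\preceq t$. So Lemma 3(i) yields
$$0\preceq\bigl(1-(1-t)^N\bigr)(f-\varepsilon)+Nn\eta,\qquad0\preceq(1-t)^N\preceq n^{d'}/N.$$
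Let $c$ be one plus the sum of the absolute values of the coefficients of $f$. Then
$$\varepsilon-Nn\eta-cn^{d'}/N\preceq f.$$
Choose $N$ and then $\eta$, both of bit size $\tau d^{O(n)}$, to make the left side positive.

Finally, homogenize the program. Before each sum or difference, multiply the argument of smaller formal degree by the missing power of $G_n$, computed by repeated squaring. Multiply the output by $G_n^{d/2}$.

Since $G_n$ and the members of the list are SOS, the result is an SOS program. It computes a form of some degree $d+2D$ that agrees with $f$ on the unit sphere. This form is $fG_n^D$. ∎

### 5.3. Exact Putinar's representations

**Theorem 15.** *Let $f,g_1,\dots,g_m\in\mathbb Z[X]$ have degree at most $d$ and bit size at most $\tau$. Suppose that $g_1=R-G_n$ with $R\ge1$, and that $f>0$ on $S$. In boolean time $\tau^{O(1)}d^{O(n+m)}$ one can compute SOS programs for $\sigma_0,\dots,\sigma_m$ such that*
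$$f=\sigma_0+\sum_{j=1}^m\sigma_jg_j.$$
*In particular, if $S$ is empty, taking $f=-1$ gives a certificate of emptiness.*

*Proof.* Replace $X$ by $RX$, which multiplies $\tau$ by $O(d)$. Unless stated otherwise, $\preceq$ is taken over $\{g_1\}$, so that $\pm X_i\preceq1$.

Write $p\preceq_Sq$ when $q-p$ has a representation of the required form. Such relations can be added and multiplied by squares. By Lemma 2, $p\preceq q$ implies $p\preceq_Sq$.

Let $c$ be the largest $\ell^1$-norm of the coefficient vectors of $f,g_1,\dots,g_m$. Put $a_0=-f/c$ and $a_j=g_j/c$, so that $\pm a_j\preceq1$. The polynomial
$$h(X,Y)=\sum_{j=0}^m(a_j-Y_j^2)^2$$
has no real zero. Because of the ball constraint, it tends to infinity with $(X,Y)$. Theorem 4(ii), applied on $\{h\le h(0)\}$, gives a power of two $\varepsilon\le1$ with $h\ge2\varepsilon$ and $\log(1/\varepsilon)\le\tau d^{O(n+m)}$. Theorem 13, applied to $c^2(h-\varepsilon)/\varepsilon$, proves $\varepsilon\preceq h$ over $\{1\pm X_i,1\pm Y_j\}$.

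*Eliminating $Y$.* Put $s_j=\operatorname{sg}(a_j)$, $u_j=a_js_j$ and $y_j=u_j\psi(u_j)$. By Lemma 3,
$$0\preceq u_j\preceq1,\qquad 0\preceq u_j-y_j^2\preceq1/N,\qquad \pm y_j\preceq1.$$
Substituting $Y_j=y_j$ gives

$$\varepsilon\preceq2\sum_{j=0}^ma_j^2(1-s_j)^2+\frac{2(m+1)}N.\tag{10}$$

*Using the constraints.* Let $j\ge1$, and work over $\{a_j,1-a_j\}$. There $0\preceq s_j\preceq1$, so
$$a_j^2(1-s_j)^2\preceq a_j^2(1-s_j^2)\preceq1/N.$$
By Lemma 2, and since $a_j\preceq_S1$, the same bound holds for $\preceq_S$. For $N\ge4(2m+1)/\varepsilon$, inequality (10) becomes

$$\varepsilon/4\preceq_Sa_0^2(1-s_0)^2.\tag{11}$$

*Recovering $f$.* From (11) we get $\varepsilon/16\preceq_Sa_0^2$. Multiplying (11) by $(1+s_0)^2$ and using (2), we also get $(1+s_0)^2\preceq_S4/(\varepsilon N)$. Therefore
$$\frac\varepsilon{32}-\frac2{\varepsilon N}\ \preceq_S\ \frac{a_0^2-(1+s_0)^2}2\ \preceq\ a_0s_0-a_0(1+s_0)=\frac fc.$$
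The left side is non-negative as soon as $N\ge64/\varepsilon^2$. Undoing the scaling of $X$ ends the proof. ∎

## 6. Lower bounds

The following example combines a bad point in the sense of Delzell (1980) with a chain of powers, as in Grigoriev and Vorobjov (2001). The use of Markov's inequality follows Stengle (1996).

**Theorem 16.** *Let $n\ge5$, $d=2k\ge8$ and $\tau\ge1$. There is a positive definite integer form $f$ in $n$ variables, of degree $d$ and bit size $O(\tau)$, all of whose Reznick's representations have degree*
$$\Omega\bigl(2^{\tau k^{n-5}/12}\bigr).$$
*The same holds for the Putinar's representations of a dehomogenization of $f$, with the single constraint $8-G_{n-1}$. Hence any program for one of these representations has size at least $\tau k^{n-5}/12-O(1)$.*

*Proof.* Let $M(x)=x_1^4x_2^2+x_1^2x_2^4+x_3^6-3x_1^2x_2^2x_3^2$ be the Motzkin form, and let $l=n-4$. Put
$$f=x_0^{d-6}M(x)+\sum_{i=1}^3x_i^d+x_0^{d-2}(2^\tau y_1-x_0)^2+\sum_{i<l}(x_0^{k-1}y_{i+1}-y_i^k)^2+y_l^d.$$
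All summands are non-negative, and they vanish together only at the origin.

Restrict to $x_0=1$ and $y_i=2^{-\tau k^{i-1}}$, and put $r=y_l$. Then $f$ becomes $M+\sum_ix_i^d+r^d$, and $G_n$ becomes $c+\|x\|_2^2$ with $1\le c\le2$.

Consider a representation whose squared polynomials have degree at most $\delta$. It gives a vector function $p$ with
$$\|p\|_2^2=f\cdot(1+\|x\|_2^2/c)^D,\qquad D\le\delta.$$
In Reznick's case $p$ is polynomial. In Putinar's case $D=0$, and some entries carry the square root of the constraint as a factor. This factor lies in $[2,3]$ and has bounded derivatives on $[-1,1]^3$.

On the cube $[-1/\delta,1/\delta]^3$ we have $\|p\|_2=O(1)$. Markov's inequality, applied to inner products with unit vectors, bounds the fourth derivatives of $p$ there by $O(\delta^{12})$.

Suppose $\delta^{12}r\le1$. By Taylor's formula, there is a vector $q$ of cubics such that, on $[-1,1]^3$,
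$$r^{-3}p(r\xi)=q(\xi)+O(\delta^{12}r),\qquad\|r^{-3}p(r\xi)\|_2^2=M(\xi)+O(\delta r^2).$$
So $M$ lies within $O(\delta^{12}r)$ of the cone of sums of squares of cubics. This cone is closed and does not contain $M$. Hence $\delta^{12}r$ is bounded below by a positive absolute constant, which is the degree bound.

Finally, a program of size $s$ computes polynomials of degree at most $2^s$. ∎

## 7. Conclusion and perspectives

When sums of squares are encoded by programs, the worst-case size and cost of an exact Reznick's representation are $(\tau d^n)^{\Theta(1)}$. The same holds for Putinar's representations of strictly positive polynomials, with a ball constraint and $O(n)$ other constraints. In these cases, an identity can be produced within the same type of bound as a decision by the critical point method.

The result is theoretical: the exponents are large, and the construction has not been implemented. Several questions remain open here.

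- Can the dependence on $m$ be reduced to $m^{O(n)}$?
- Can the nested sums and products be replaced by a singly exponential list of squares?
- Does a similar bound hold for Hilbert–Artin's representations of polynomials with real zeros? Our argument needs a positive margin and does not cover them.

## References

Alekseev, Y., Grigoriev, D., Hirsch, E. A., Tzameret, I., 2020. Semi-algebraic proofs, IPS lower bounds, and the τ-conjecture: can a natural number be negative? Proc. STOC.

Baldi, L., Krick, T., Mourrain, B., 2024. An effective Positivstellensatz over the rational numbers for finite semialgebraic sets. arXiv:2410.04845.

Baldi, L., Mourrain, B., 2023. On the effective Putinar's Positivstellensatz and moment approximation. Math. Program. 200.

Basu, S., Pollack, R., Roy, M.-F., 2006. Algorithms in Real Algebraic Geometry, 2nd ed. Springer.

Bender, M. R., Kozhasov, K., Tsigaridas, E., Zhu, C., 2025. Certificates for nonnegativity of multivariate integer polynomials under perturbations. arXiv:2512.09808.

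Berkowitz, S. J., 1984. On computing the determinant in small parallel time using a small number of processors. Inform. Process. Lett. 18.

Cook, S. A., 1975. Feasibly constructive proofs and the propositional calculus. Proc. STOC.

Davis, M. M., Papp, D., 2023. Rational dual certificates for weighted sums-of-squares polynomials with boundable bit size. arXiv:2305.19039.

Delzell, C. N., 1980. A constructive, continuous solution to Hilbert's 17th problem, and other results in semi-algebraic geometry. PhD thesis, Stanford.

Grigoriev, D., Vorobjov, N., 1988. Solving systems of polynomial inequalities in subexponential time. J. Symbolic Comput. 5.

Grigoriev, D., Vorobjov, N., 2001. Complexity of Null- and Positivstellensatz proofs. Ann. Pure Appl. Logic 113.

Ibarra, O. H., Moran, S., 1983. Probabilistic algorithms for deciding equivalence of straight-line programs. J. ACM 30.

Jeronimo, G., Perrucci, D., Tsigaridas, E., 2013. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. SIAM J. Optim. 23.

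Kneser, M., 1981. Ergänzung zu einer Arbeit von Hellmuth Kneser über den Fundamentalsatz der Algebra. Math. Z. 177.

Lombardi, H., Perrucci, D., Roy, M.-F., 2020. An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem. Mem. Amer. Math. Soc. 263.

Magron, V., Safey El Din, M., 2018. On exact Reznick, Hilbert-Artin and Putinar's representations. arXiv:1811.10062, corrected version.

Magron, V., Safey El Din, M., Vu, T.-H., 2021. Sum of squares decompositions of polynomials over their gradient ideals with rational coefficients. arXiv:2107.11825.

Powers, V., 2011. Rational certificates of positivity on compact semialgebraic sets. Pacific J. Math. 251.

Putinar, M., 1993. Positive polynomials on compact semi-algebraic sets. Indiana Univ. Math. J. 42.

Reznick, B., 1995. Uniform denominators in Hilbert's seventeenth problem. Math. Z. 220.

Rouillier, F., 1999. Solving zero-dimensional systems through the rational univariate representation. Appl. Algebra Engrg. Comm. Comput. 9.

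Stengle, G., 1974. A Nullstellensatz and a Positivstellensatz in semialgebraic geometry. Math. Ann. 207.

Stengle, G., 1996. Complexity estimates for the Schmüdgen Positivstellensatz. J. Complexity 12.

Taveira Blomenhofer, A., Gribling, S., Henrion, D., Korda, M., Kumar, P., Magron, V., Slot, L., Vargas, L. F., Vera, J., 2026. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638.

Zhao, Y., Gan, T., 2026. Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. arXiv:2610.26976.
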